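\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{lemma}{Lemma}
\newtheorem{theo}{Theorem}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{On the value of look-ahead for discharging storage fleets with availability windows:\\ a sharp exponential rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how far ahead demand must be known in order to dispatch a heterogeneous storage fleet nearly as well as with perfect foresight. Devices only discharge, and each is available during one interval of length at most $L$. If demand is known exactly for the next $H\geq 2L$ time units, the smallest worst-case excess of unserved energy, as a fraction of total demand, is shown to be $(3+2\sqrt{2})^{-H/L}$ up to a factor $O(H/L)$. The bounds do not depend on the number of devices, their ratings and energies, or the duration of operation. The upper bound is attained by a receding-horizon policy which solves a linear program, in general of exponential size. For slotted time and integer ratings, the same policy is exactly optimal once $H/L$ is logarithmic in the product of $L$ and the peak connected power. Finally, if an availability set may consist of two intervals within a span $L$, the excess is of order $L/H$.
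\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{leets} of small storage devices can cover shortfalls of generation, provided that an aggregator decides which of them should discharge at each moment. When all devices are permanently connected, this decision needs no forecast. The Greedy-Greatest-Discharge-Duration First (GGDDF) policy minimizes unserved energy for every demand profile \cite{ETA,Zachary}. Electric vehicles, however, come and go. Angeli, Dong and Strbac \cite{ADS} extend GGDDF to devices with availability windows, by means of a fixed point which depends on demand over the entire horizon. They also exhibit two batteries for which no causal policy serves all feasible profiles.

A real aggregator lies between these two extremes, since it sees a limited distance ahead. One might hope that it suffices to see until the connected devices have left. But those devices overlap with later ones, which overlap with others, and the consequences of a present choice can be handed on indefinitely. We therefore ask: \emph{how much is each additional window length of forecast worth?}

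Related questions have been considered in several communities. The impossibility of optimal causal scheduling with deadlines on several processors goes back to \cite{DM}. Reference \cite{PoC} measures the procurement cost caused by causality when there is no look-ahead. Forecast horizons for price-driven storage are identified, for a given price sequence, in \cite{Cruise} and \cite{Prat}, and the latter work shows that they need not exist. Averaging over shifted planning horizons \cite{HM,AFHC} is a general way to obtain a loss inversely proportional to the look-ahead. It gives the best previous worst-case guarantee that we know how to apply to the present problem (see Theorem \ref{th:sets}). Exponentially small losses are known for strongly convex costs \cite{LQL,Lin}, and for a batching problem with Poisson arrivals \cite{batch}. Those results do not cover the dispatch problem, which is a linear program with arbitrary demand.

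We work in the model of \cite{ADS}: devices do not charge, and the objective is unserved energy. Windows have length at most $L$, and forecasts are exact over a look-ahead $H$. The contributions are as follows.
\begin{itemize}
\item For $H\geq 2L$, the optimal worst-case loss relative to perfect foresight, per unit of demand, lies between $\gamma^{-H/L}/15$ and $O(H/L)\,\gamma^{-H/L}$, where $\gamma=3+2\sqrt2$. Asymptotically, each window length of forecast divides the loss by about $5.83$.
\item For slotted time, integer ratings and connected power at most $P_{\max}$, a look-ahead of $\log_\gamma(P_{\max}L)+3$ window lengths gives no loss at all. For $P_{\max}=L$ this is optimal up to an additive constant.
\item Both the choice of policy and the interval structure matter. A receding-horizon use of the schedule of \cite{ADS} can lose a fraction of order $L/H$. So can every policy, if devices may disconnect once and return.
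\end{itemize}
The analysis uses polymatroids \cite{Edmonds,Schrijver}, whose role in aggregate flexibility is developed in \cite{Mukhi}, and the sorting networks of \cite{AKS}. Its core is a quantitative uncrossing inequality for pairs of cuts. Uncrossing is a standard device of combinatorial optimization, and our use of it is similar in spirit to the crossing lemma for one-dimensional ground states \cite{Aubry}. To our knowledge, the inequality and the fleet which shows it to be sharp are new.

\section{Problem formulation and preliminary results}

\subsection{System description and objectives}

Consider a finite fleet $\cN$. Device $j$ has rated power $\bar P_j>0$, initial energy $E_j\geq0$ and availability window
\[
\cA_j=[a_j,b_j)\subset[0,\infty),\qquad 0<b_j-a_j\leq L .
\]
Demand is an integrable function $d:[0,\infty)\to[0,\infty)$. A \emph{schedule} is a family of measurable functions $u_j:[0,\infty)\to[0,\bar P_j]$, with $u_j=0$ outside $\cA_j$, such that
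\[
\int_0^\infty u_j(t)\,dt\leq E_j,\qquad \sum_{j\in\cN}u_j(t)\leq d(t).
\]
Its unserved energy is $\cU(u)=\int_0^\infty(d-\sum_ju_j)\,dt$. The minimum over all schedules is denoted $\cU^*(d)$, and $d$ is \emph{feasible} if $\cU^*(d)=0$. We call $\cU(u)-\cU^*(d)$ the \emph{regret} of $u$.

A \emph{policy with look-ahead $H$}, for a given fleet, assigns a schedule to each demand, subject to one condition. For every $t$, demands which agree on $[0,t+H)$ must receive schedules which agree on $[0,t)$. Our objective is to determine
\begin{equation}\label{eq:eps}
\varepsilon(h)=\sup_{\textrm{fleets}}\ \inf_{\textrm{policies}}\ \sup_{d:\,\int d>0}\ \frac{\cU(u)-\cU^*(d)}{\int_0^\infty d(t)\,dt},
\end{equation}
where the policies have look-ahead $H=hL$. By rescaling time and energy, this quantity does not depend on $L$. Throughout the paper,
\[
\gamma=3+2\sqrt2=(1+\sqrt2)^2 .
\]

\begin{theo}\label{th:main}
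There is an absolute constant $C$ such that, for all $h\geq2$,
\[
\tfrac1{15}\,\gamma^{-h}\leq\varepsilon(h)\leq C\,h\,\gamma^{-h}.
\]
In particular, $\varepsilon(h)^{1/h}\to3-2\sqrt2$ as $h\to\infty$. The upper bound holds even if each device becomes known only $H$ time units before its arrival. The lower bound holds even if demand is known to be one of two given feasible profiles.
\end{theo}

The upper bound is proved in Section \ref{sec:upper} and the lower bound in Section \ref{sec:lower}.

\subsection{Deliverable energy}

Let $\mu$ denote Lebesgue measure. For a vector $v$, a set $R\subset\cN$ and an interval $Z$, write $v(R)=\sum_{j\in R}v_j$ and
\[
P_R(t)=\sum_{j\in R:\,t\in\cA_j}\bar P_j,\quad
g_Z(R)=\int_Z\min\{d,P_R\}\,dt .
\]
The function $g_Z$ is non-decreasing and submodular, and $g_Z(\emptyset)=0$. The \emph{polymatroid} of such a function $g$ is the polytope $\{v\geq0: v(R)\leq g(R)\ \forall R\}$. We use two classical facts, \cite{Edmonds}, \cite[Ch.~44]{Schrijver}.
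\begin{enumerate}
\item Its vertices are the greedy vectors. These are obtained from a list $j_1,\dots,j_q$ of distinct elements by setting $v_{j_i}=g(\{j_1,\dots,j_i\})-g(\{j_1,\dots,j_{i-1}\})$, and $v_j=0$ off the list. Hence, for any chain of sets, some vertex has $v(R)=g(R)$ for all $R$ in the chain.
\item For $e\geq0$, its intersection with $\{v\leq e\}$ is the polymatroid of $R\mapsto\min_{R'\subset R}\{g(R')+e(R\setminus R')\}$.
\end{enumerate}

Let $\cP_Z(e)$ be the set of vectors $(\int_Zu_j\,dt)_{j\in\cN}$ generated by schedules on $Z$ with initial energies $e$. Let $V_Z(e)$ be the largest total energy that such a schedule delivers.

\begin{lemma}\label{lem:poly}
The set $\cP_Z(e)$ is the polymatroid of
\begin{equation}\label{eq:rank}
\rho_Z(R)=\min_{R'\subset R}\{g_Z(R')+e(R\setminus R')\}.
\end{equation}
In particular, $V_Z(e)=\min_{R\subset\cN}\{g_Z(R)+e(\cN\setminus R)\}$.
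\end{lemma}

\begin{proof}
Ignore the energy limits at first. The deliverable vectors then form a convex subset of the polymatroid of $g_Z$. This subset contains every greedy vector, as is seen by serving demand with the listed devices in their order of priority. So the two sets coincide. The energy limits add the constraint $v\leq e$, and fact 2) applies.
\end{proof}

This is the device-side counterpart of the time-domain feasibility test in \cite[Theorem 2]{ADS}.

\subsection{Minimax-regret policy}\label{sec:policy}

Fix an integer $n\geq1$ and divide time into blocks $Z_k=[kL,(k+1)L)$. At the start of each block, the policy inspects that block and the following $n$, and commits to a schedule for one block. Its look-ahead is $\tau=(n+1)L$.

To describe one step, shift time so that the current block is $Z_0$. Discard departed devices, and cut the other windows at time $0$. Let $e$ be the vector of remaining energies, and let $D_k=\int_{Z_k}d\,dt$. The visible, current and boundary devices are, respectively,
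\begin{gather*}
\cM=\{j:a_j<\tau\},\qquad \cC=\{j:a_j<L\},\\
\cB=\{j\in\cM:b_j>\tau\}.
\end{gather*}
Windows of devices in $\cC$ lie in $Z_0\cup Z_1$, so $\cC\cap\cB=\emptyset$. Write $\cP=\cP_{Z_0}(e)$ and $\rho=\rho_{Z_0}$. Every $v\in\cP$ vanishes outside $\cC$ and has $v(\cC)\leq D_0$. For $R\subset\cM$ define
\begin{align}
G(R)&=e(\cM\setminus R)+g_{[L,\tau)}(R),\label{eq:G}\\
\psi(R)&=\min_{\substack{R'\subset\cM\\ R'\cap\cB=R\cap\cB}}\{g_{Z_0}(R')+G(R')\}.\label{eq:psi}
\end{align}
The policy solves the finite linear program
\begin{equation}\label{eq:delta}
\delta=\min_{v\in\cP}\ \max_{R\subset\cM}\ \{\psi(R)-G(R)-v(R)\},
\end{equation}
and applies on $Z_0$ a schedule which delivers a minimizer $v$. Only demand and arrivals before $\tau$ enter this computation. The next lemma shows that $\delta$ bounds the cost of the commitment, whatever happens afterwards.

\begin{lemma}\label{lem:step}
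For a minimizer $v$ of (\ref{eq:delta}),
\[
V_{[0,\infty)}(e)\leq\delta+v(\cN)+V_{[L,\infty)}(e-v).
\]
Hence the regret of the policy is at most the sum of the values $\delta$ over its steps.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:poly}, $v(\cN)+V_{[L,\infty)}(e-v)$ equals
\[
\min_{Q\subset\cN}\{v(Q)+e(\cN\setminus Q)+g_{[L,\infty)}(Q)\}.
\]
Take a minimizer $Q$ and put $R=Q\cap\cM$. The minimum is $v(R)+G(R)+\Xi$, where
\[
\Xi=e\big(\cN\setminus(\cM\cup Q)\big)+g_{[\tau,\infty)}(Q).
\]
The term $\Xi$ depends on $R$ only through $R\cap\cB$. Replace $R$, inside $Q$, by a minimizer of (\ref{eq:psi}). Lemma \ref{lem:poly} then gives
\[
V_{[0,\infty)}(e)\leq\psi(R)+\Xi\leq\delta+v(R)+G(R)+\Xi .
\]
The last assertion follows by summing over the finitely many steps before the last departure.
\end{proof}

\section{Exponential decay of regret}\label{sec:upper}

Different futures make different sets $R$ critical in (\ref{eq:delta}). If these sets are nested on $\cC$, a single priority order on $Z_0$ suits them all. We show that they can be made nested at a very small cost. The constant $\gamma$ comes from the following inequality, which is proved in Appendix \ref{app:growth}.

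\begin{lemma}\label{lem:growth}
Let $X,Y$ be disjoint measurable subsets of $[t_-,t_+]$. On this interval define
\begin{gather*}
x(t)=\mu(X\cap[t_-,t]),\qquad y(t)=\mu(Y\cap[t_-,t]),\\
z=x+y,\quad f=x-y,\quad \alpha=\max f,\quad\beta=-\min f,\\
\ell_{+}=\max\{z,\,\beta+f\},\qquad \ell_{-}=\max\{z,\,\alpha-f\}.
\end{gather*}
If $\alpha>0$ and $\beta>0$, then
\[
\int_X\frac{dt}{\ell_{+}(t)}+\int_Y\frac{dt}{\ell_{-}(t)}\geq\ln\gamma .
\]
\end{lemma}

\subsection{Uncrossing two sets}

\begin{lemma}\label{lem:uncross}
Let $\eta=D_n/((\gamma-1)\gamma^{n-1})$. For all $R_1,R_2\subset\cM$ there exist $R_1',R_2'\subset\cM$ such that:
\begin{enumerate}
\item $R_i'\cap\cB=R_i\cap\cB$ for $i=1,2$;
\item the sets $R_1'\cap\cC$ and $R_2'\cap\cC$ are, in some order, $R_1\cap R_2\cap\cC$ and $(R_1\cup R_2)\cap\cC$;
\item $G(R_1')+G(R_2')\leq G(R_1)+G(R_2)+\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
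i) \textit{Reformulation by signs}: For measurable $W\subset[L,\tau)$ put
\[
\Gamma(W,R)=e(\cM\setminus R)+\int_{[L,\tau)\setminus W}d\,dt+\int_WP_R\,dt .
\]
Then $G(R)\leq\Gamma(W,R)$ for all $W$. Moreover, $G(R_i)=\Gamma(W_i,R_i)$ for $W_i=\{t\in[L,\tau):P_{R_i}(t)<d(t)\}$.

Let $\Theta=W_1\triangle W_2$ and $\cJ=R_1\triangle R_2$. A \emph{signing} $\sigma'$ measurably assigns a sign $\pm1$ to each time in $\Theta$ and each device in $\cJ$. It determines new sets as follows. Positive times are added to $W_1\cap W_2$ to form $W_1'$, and negative times to form $W_2'$. Negative devices are added to $R_1\cap R_2$ to form $R_1'$, and positive devices to form $R_2'$.

In $\Gamma(W_1',R_1')+\Gamma(W_2',R_2')$, the energy terms and the demand terms have a total which is independent of $\sigma'$. A pair $(t,j)$ with $t\in\cA_j$ contributes $\bar P_j$ for each $i$ such that $t\in W_i'$ and $j\in R_i'$. The number of such $i$ depends on $\sigma'$ only if $t\in\Theta$ and $j\in\cJ$. In that case it is one if the two signs differ, and zero otherwise. Thus the sum equals a constant plus
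\[
\Phi(\sigma')=\sum_{j\in\cJ}\bar P_j\,\mu\{t\in\cA_j\cap\Theta:\sigma'(t)\neq\sigma'_j\}.
\]

Let $\sigma$ be the signing which gives the original sets. Call $\sigma'$ \emph{admissible} if it agrees with $\sigma$ on $\cJ\cap\cB$ and is constant on $\cJ\cap\cC$. Admissible signings exist, and they yield properties 1) and 2). Set
\[
r=\min_{\sigma'\textrm{ admissible}}\Phi(\sigma')-\Phi(\sigma).
\]
The minimum is attained, because there are finitely many choices of device signs and the signs of times can then be optimized pointwise. It remains to show $r\leq\eta$, and we may assume $r>0$.

For $t\in\Theta$, let $w(t)$ be the total rating of the devices $j\in\cJ$ with $t\in\cA_j$ and $\sigma_j\neq\sigma(t)$. Put $w=0$ outside $\Theta$, so that $\Phi(\sigma)=\int_L^\tau w\,dt$. On $W_1\setminus W_2$ we have $w=P_{R_1\setminus R_2}\leq P_{R_1}<d$, and symmetrically on $W_2\setminus W_1$. Hence $w\leq d$. Define
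\[
S(t)=r+\int_L^tw(t')\,dt'>0 .
\]

ii) \textit{A differential inequality}: Fix $k\in\{1,\dots,n\}$. Use the notation of Lemma \ref{lem:growth} on the closure of $Z_k$, with $X$ and $Y$ the positive and negative times of $\Theta\cap Z_k$ under $\sigma$.

For $t\in Z_k$ and a sign $s$, construct $\sigma'$ from $\sigma$ by giving the sign $s$ to all times of $\Theta$ before $t$, and to all devices of $\cJ$ with $a_j<kL$ or $b_j\leq t$. Every device of $\cJ\cap\cC$ receives the sign $s$. Devices of $\cB$ have $b_j>\tau>t$ and $a_j>nL\geq kL$, so they are untouched. Therefore $\sigma'$ is admissible.

For $j\in\cJ$, compare its term in $\Phi(\sigma')$ with the part of its term in $\Phi(\sigma)$ which comes from $[t,\tau)$.
\begin{itemize}
\item If $b_j\leq t$, both are zero.
\item If $a_j>t$, or if $t\in\cA_j$ and $\sigma_j=s$, they are equal.
\item If $t\in\cA_j$, $\sigma_j=-s$ and $a_j\geq kL$, the device keeps its sign. The increase is $\bar P_j\,\mu(\Theta\cap[a_j,t))\leq\bar P_jz(t)$.
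\item If $t\in\cA_j$, $\sigma_j=-s$ and $a_j<kL$, the device changes sign, and $b_j<(k+1)L$. The increase is $\bar P_j\,s\,(f(t)-f(b_j))$.
\end{itemize}
In the last two cases the increase is at most $\bar P_j\ell_s(t)$. The part of $\Phi(\sigma)$ which comes from $[L,t)$ is $S(t)-r$. Since $r\leq\Phi(\sigma')-\Phi(\sigma)$, we obtain
\begin{equation}\label{eq:diff}
S(t)\leq\ell_s(t)\sum_{j\in\cJ:\ t\in\cA_j,\ \sigma_j=-s}\bar P_j .
\end{equation}

iii) \textit{Growth over the blocks}: At $t=kL$ we have $\ell_+=\beta$ and $\ell_-=\alpha$, so (\ref{eq:diff}) forces $\alpha,\beta>0$. For $t\in\Theta\cap Z_k$ and $s=\sigma(t)$, inequality (\ref{eq:diff}) reads $S(t)\leq\ell_{\sigma(t)}(t)\,w(t)$. By Lemma \ref{lem:growth},
\[
\ln\frac{S((k+1)L)}{S(kL)}=\int_{Z_k}\frac{w}{S}\,dt\geq\ln\gamma .
\]
As $S(L)=r$, it follows that $S(nL)\geq\gamma^{n-1}r$ and
\begin{equation}\label{eq:r}
(\gamma-1)\gamma^{n-1}r\leq S(\tau)-S(nL)=\int_{Z_n}w\,dt\leq D_n .
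\end{equation}
This proves $r\leq\eta$.
\end{proof}

\subsection{From two sets to all futures}

Program (\ref{eq:delta}) involves exponentially many sets, so uncrossing them all would give a bound which depends on the fleet size. We uncross only a random sample, in the order prescribed by a sorting network.

A sorting network on $m$ wires is a fixed sequence of comparators which sorts every input. Each comparator places the smaller of two entries on one specified wire and the larger on another. Let $c(m)$ be the least number of comparators in such a network. It is known that $c(m)=O(m\log m)$ \cite{AKS}.

\begin{lemma}\label{lem:sort}
Suppose that the conclusion of Lemma \ref{lem:uncross} holds with some $\eta\geq0$. Then, for every integer $m\geq2$,
\[
\delta\leq\frac{c(m)}{m}\,\eta+\frac{D_0+D_1}{\sqrt m}.
\]
\end{lemma}

\begin{proof}
i) \textit{Duality}: Fix $v\in\cP$ and replace $R$ by $R\cup\cC$ in (\ref{eq:delta}). The value of $\psi$ is unchanged. The term $v(R)$ rises by at most $D_0$, the integral in $G$ rises by at most $D_1$, and the energy term in $G$ falls by $e(\cC\setminus R)$. So, for every $v$, the maximum may be restricted to sets with
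\begin{equation}\label{eq:support}
e(\cC\setminus R)\leq D_0+D_1 .
\end{equation}
By the minimax theorem there is a random set $R$, always fulfilling (\ref{eq:support}), such that
\begin{equation}\label{eq:dual}
\delta=\mathbb E[\psi(R)-G(R)]-\max_{v\in\cP}\,v\cdot p ,
\end{equation}
where $p_j=\Pr(j\in R)$. Draw independent copies $R_1,\dots,R_m$ of $R$, and let $\hat p_j$ be the fraction of them which contain $j$.

ii) \textit{Sorting}: Place the copies on the wires of a sorting network with $c(m)$ comparators. At each comparator apply Lemma \ref{lem:uncross}. Send the output whose trace on $\cC$ is the intersection to the wire of the smaller entry, and the other output to the other wire. For each $j\in\cC$, the network then sorts the indicators of membership of $j$. The final sets $R_1',\dots,R_m'$ therefore have nested traces on $\cC$, and each $j\in\cC$ still belongs to $m\hat p_j$ of them. The traces on $\cB$ have only been permuted. Hence
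\begin{equation}\label{eq:sorted}
\begin{aligned}
\sum\nolimits_i\psi(R_i')&=\sum\nolimits_i\psi(R_i),\\
\sum\nolimits_iG(R_i')&\leq\sum\nolimits_iG(R_i)+c(m)\eta .
\end{aligned}
\end{equation}

For any $Q\subset\cM$ we have
\begin{equation}\label{eq:psirank}
\psi(Q)-G(Q)\leq\rho(Q\cap\cC).
\end{equation}
Indeed, let $Q_0\subset Q\cap\cC$ attain the minimum in (\ref{eq:rank}), and put $Q'=Q_0\cup(Q\setminus\cC)$. Then $Q'\cap\cB=Q\cap\cB$, $g_{Z_0}(Q')=g_{Z_0}(Q_0)$ and $G(Q')\leq G(Q)+e((Q\cap\cC)\setminus Q_0)$. Using $Q'$ in (\ref{eq:psi}) gives (\ref{eq:psirank}).

The sets $R_i'\cap\cC$ form a chain, so some $\hat v\in\cP$ has $\hat v(R_i')=\rho(R_i'\cap\cC)$ for all $i$. Combining (\ref{eq:sorted}) and (\ref{eq:psirank}) yields
\begin{equation}\label{eq:sample}
\frac1m\sum_{i=1}^m[\psi(R_i)-G(R_i)]\leq\frac{c(m)}m\,\eta+\hat v\cdot\hat p .
\end{equation}

iii) \textit{Sampling error}: Since $\hat v\leq e$ and $\hat v(\cC)\leq D_0$, the Cauchy--Schwarz inequality gives
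\[
\hat v\cdot\hat p\leq\max_{v\in\cP}v\cdot p+\Big(D_0\sum_{j\in\cC}e_j(\hat p_j-p_j)^2\Big)^{1/2}.
\]
The variance of $\hat p_j$ is at most $(1-p_j)/m$. By (\ref{eq:support}),
\[
\mathbb E\sum_{j\in\cC}e_j(\hat p_j-p_j)^2\leq\frac{\mathbb E\,e(\cC\setminus R)}{m}\leq\frac{D_0+D_1}{m}.
\]
Take expectations in (\ref{eq:sample}), apply Jensen's inequality to the square root, and compare with (\ref{eq:dual}).
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{th:main}]
Use the policy of Section \ref{sec:policy} with $n=\lfloor h\rfloor-1\geq1$. Summed over the steps, each of $D_0$, $D_1$ and $D_n$ is at most the total demand. By Lemmas \ref{lem:step}, \ref{lem:uncross} and \ref{lem:sort},
\[
\varepsilon(h)\leq\frac{c(m)}{m(\gamma-1)\gamma^{n-1}}+\frac2{\sqrt m}.
\]
For $m=\lceil\gamma^{2n}\rceil$ the right-hand side is $O(n\gamma^{-n})$. The claim follows because $h-2<n<h$.
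\end{proof}

\section{On optimality of the rate}\label{sec:lower}

We now construct a fleet in which a dilemma between two batteries, like that of \cite{ADS}, is relayed through $K$ window lengths. Let $\pi_0=0$, $\pi_1=1$ and $\pi_{k+1}=2\pi_k+\pi_{k-1}$ be the Pell numbers, and put
\[
q_k=\pi_k+\pi_{k-1}=\pi_{k+1}-\pi_k .
\]
By induction, $\pi_{k+1}\leq(1+\sqrt2)^k$, that is, $\pi_{k+1}^2\leq\gamma^k$.

\begin{lemma}\label{lem:pell}
Let $K\geq1$ be an integer, $L\geq2\pi_{K+1}$, and
\[
\Delta=KL-2\pi_{K+1}-\pi_K+1 .
\]
There are a fleet of $2K$ devices and two feasible demands, each of total energy at most $\gamma^{K+1}/(\gamma-1)$, such that every policy with look-ahead $H\leq\Delta$ has regret at least $1/2$ on one of them. The ratings are integers, and $P_\cN\leq2\pi_{K+1}$ at all times. If $L$ is an integer, so are all window endpoints and all switching times of the demands.
\end{lemma}

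\begin{proof}
i) \textit{The fleet}: Lay out half-open intervals
\[
F_1,\ F_1',\ F_2,\ F_2',\ \dots,\ F_K,\ F_K',\ F_{K+1}
\]
in this order, starting with $F_1=[0,1)$. Both $F_k$ and $F_k'$ have length $\pi_k$. They are separated by a gap of length $L-2\pi_{k+1}$, whereas $F_{k+1}$ starts where $F_k'$ ends. Let $F_0'$ be the empty interval at time $0$. Adding up lengths shows that $F_K'$ starts at time $1+\Delta$.

Each stage $k=1,\dots,K$ has two devices.
\begin{itemize}
\item The \emph{long} device has rating $\pi_k$ and energy $\pi_k\pi_{k+1}$. Its window runs from the start of $F_{k-1}'$ to the end of $F_{k+1}$, and has length exactly $L$.
\item The \emph{short} device has rating $q_k$ and energy $q_k\pi_k$. Its window runs from the start of $F_k$ to the end of $F_k'$.
\end{itemize}
At most two long devices and one short device are connected at once, so $P_\cN\leq2q_K\leq2\pi_{K+1}$. Stage $k$ stores energy $\pi_{k+1}^2-q_k^2\leq\gamma^k$. The total is at most $\gamma^{K+1}/(\gamma-1)$.

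ii) \textit{The demands}: For $\omega\in\{0,1\}$, call an index $k$ \emph{marked} if $k\equiv\omega \pmod 2$. In the schedule $u^\omega$, the devices of stage $k$ run at rated power on the following sets, and are otherwise idle:
\[
\begin{array}{l|cc}
 & \textrm{long} & \textrm{short}\\ \hline
k\textrm{ marked} & F_{k-1}'\cup F_k\cup F_k' & F_k'\\
k\textrm{ unmarked} & F_{k+1} & F_k
\end{array}
\]
By the Pell recurrence, every device is exactly emptied. Let $d^\omega=\sum_ju_j^\omega$, which is feasible by definition.

On $F_k$, for $k\leq K$, demand is $\pi_k+\pi_{k-1}$ if $k$ is marked and $q_k$ if it is not. On $F_k'$, for $k<K$, it is $\pi_k+q_k$ if $k$ is marked and $\pi_{k+1}$ if it is not. In both cases the two values coincide, and demand vanishes in the gaps. Thus $d^0=d^1$ on $[0,1+\Delta)$.

iii) \textit{The regret}: Let $W^\omega$ be the union of all the listed intervals with a marked index. Under $u^\omega$, marked short devices and unmarked long devices spend all their energy in $W^\omega$. Marked long devices run at rated power on the whole intersection of their window with $W^\omega$. Windows of unmarked short devices do not meet $W^\omega$. So no device can deliver more in $W^\omega$ than it does under $u^\omega$. For any schedule $u$ for $d^\omega$,
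\begin{equation}\label{eq:cut}
\cU(u)\geq\sum_{j\in\cN}\int_{W^\omega}(u_j^\omega-u_j)\,dt,
\end{equation}
and every term of the sum is non-negative.

A policy with $H\leq\Delta$ acts identically on $F_1$ for the two demands. Let $\theta$ be the energy which it draws there from the long device of stage $1$. For $\omega=1$ we have $F_1\subset W^1$, and the term of that device in (\ref{eq:cut}) is at least $1-\theta$. For $\omega=0$ the energy $\theta$ is spent outside $W^0$, and the term is at least $\theta$. One of these two numbers is at least $1/2$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{th:main}]
Take $K=\lfloor h\rfloor+1$. Since $K>h$, we have $hL\leq\Delta$ for large $L$. Lemma \ref{lem:pell} gives
\[
\varepsilon(h)\geq\frac{\gamma-1}{2\gamma^{K+1}}\geq\frac{\gamma-1}{2\gamma^2}\,\gamma^{-h}\geq\frac{\gamma^{-h}}{15}.\qedhere
\]
\end{proof}

The same constant bounds the look-ahead needed for zero regret when the data are discrete. Energies and demand levels may still be arbitrary real numbers.

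\begin{theo}\label{th:integer}
Let $L$ and $P_{\max}$ be integers, both at least $4$. Consider fleets with integer ratings, integer window endpoints, windows of length at most $L$, and $P_\cN\leq P_{\max}$ at all times. Consider demands which are constant on each unit slot $[i,i+1)$. Let $H^\star$ be the infimum of the look-aheads with which every such fleet has a policy of zero regret for all such demands. Then
\[
2\log_\gamma\min\{P_{\max},L\}-4\leq\frac{H^\star}{L}\leq\log_\gamma(P_{\max}L)+3 .
\]
\end{theo}

The proof is in Appendix \ref{app:integer}. For $P_{\max}=L$, the two bounds differ by $7$.

\section{Discussion and Interpretations}

\subsection{Receding-horizon use of the GGDDF schedule}

For a feasible demand on a bounded horizon, the schedule of \cite{ADS} has the following property \cite[Theorem 3]{ADS}. Among all schedules which meet demand, its terminal state maximizes, with respect to inclusion, the set of profiles that the devices could then serve if they were fully available. It is natural to recompute such a schedule over a moving horizon. We show that this does not give exponential decay.

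Let $L=2$ and let $H$ be a positive integer. Take devices $j=0,\dots,2H$ with unit rating, unit energy and window $[\max\{j-1,0\},j+1)$. Let $d=1$ on $[0,2H+1)$ and $d=0$ afterwards. This demand is feasible, since device $j$ can serve slot $[j,j+1)$, and it needs all the stored energy. At each integer time $k$, plan over $[k,k+H)$ with the devices whose windows meet that interval, and apply the plan for one slot.

Suppose that at time $k\leq H$ device $k$ holds energy $\kappa_k\in(0,1]$ and later devices are full. Initially $\kappa_0=1$. In slot $k+i$, for $0\leq i<H$, let device $k+i$ supply $\kappa_k(H-i)/(H+1)$, and let device $k+i+1$ supply the remainder. This leaves $\kappa_k/(H+1)$ in each of the devices $k,\dots,k+H$. No other state with total energy $\kappa_k$ can sustain power $H+1$ for a time $\kappa_k/(H+1)$. So a plan with the above property must end in this state.

Device $k$ therefore departs with energy $\kappa_k/(H+1)$, and $\kappa_{k+1}=\kappa_kH/(H+1)$. The energy stranded in devices $0,\dots,H$ is
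\[
1-\Big(\frac{H}{H+1}\Big)^{H+1}>\frac12 .
\]
With $h=H/2$, the regret exceeds a fraction $1/(8h+2)$ of demand. The plan keeps energy in devices which will have left before that energy can be used.

\subsection{General availability sets}

The results of \cite{ADS} also cover availability sets which are not intervals. Theorem \ref{th:main} does not extend to them. Define $\tilde\varepsilon(h)$ as in (\ref{eq:eps}), but let each $\cA_j$ be any measurable subset of a half-open interval of length $L$.

\begin{theo}\label{th:sets}
For all $h\geq0$,
\[
\frac1{6h+6}\leq\tilde\varepsilon(h)\leq\frac1{\lfloor h\rfloor+1}.
\]
The lower bound holds for devices with equal ratings and energies, each available during at most two intervals.
\end{theo}

The proof is in Appendix \ref{app:sets}. Its upper bound is the shifting argument of \cite{HM,AFHC}. In its lower bound, two chains of devices interleave in time and never meet after the first slot. With windows this cannot happen, because each chain covers the time axis and can take over part of the other's work. Lemma \ref{lem:uncross} measures how fast the chains must grow in order to overcome this exchange.

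\section{Numerical Examples}

Table \ref{tab:two} displays the fleet of Lemma \ref{lem:pell} for $K=2$. The long devices store $2$ and $10$ units of energy, and the short devices store $1$ and $6$. The demands first differ on $F_2'$, which starts at time $2L-10$. For large $L$, this is almost a whole window length after both devices of stage $1$ have left. Nevertheless, it decides which of them should have served $F_1$.

\begin{table}[ht]
\centering
\caption{Power delivered by the two schedules for $K=2$}
\label{tab:two}
\begin{tabular}{@{}llccccc@{}}
\toprule
 & Interval & $F_1$ & $F_1'$ & $F_2$ & $F_2'$ & $F_3$\\
 & Length & 1 & 1 & 2 & 2 & 5\\
\midrule
$\omega=1$ & long 1 & 1 & 1 & 0 & 0 & 0\\
 & short 1 & 0 & 1 & 0 & 0 & 0\\
 & long 2 & 0 & 0 & 0 & 0 & 2\\
 & short 2 & 0 & 0 & 3 & 0 & 0\\
 & demand $d^1$ & 1 & 2 & 3 & 0 & 2\\
\midrule
$\omega=0$ & long 1 & 0 & 0 & 1 & 0 & 0\\
 & short 1 & 1 & 0 & 0 & 0 & 0\\
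 & long 2 & 0 & 2 & 2 & 2 & 0\\
 & short 2 & 0 & 0 & 0 & 3 & 0\\
 & demand $d^0$ & 1 & 2 & 3 & 5 & 0\\
\bottomrule
\end{tabular}
\end{table}

Table \ref{tab:rate} lists the exact total demand $\sum_{k=1}^K(\pi_{k+1}^2-q_k^2)$ and the resulting lower bound on $\varepsilon(h)$ for $h<K$. The ratio of consecutive totals is already $5.833$ at $K=5$, against $\gamma=5.828\ldots$

\begin{table}[ht]
\centering
\caption{Unavoidable relative regret for $H<KL$}
\label{tab:rate}
\begin{tabular}{@{}lccccc@{}}
\toprule
$K$ & 1 & 2 & 3 & 4 & 5\\
\midrule
Total demand & 3 & 19 & 114 & 666 & 3885\\
Lower bound & 1/6 & 1/38 & 1/228 & 1/1332 & 1/7770\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}

For discharging fleets with availability windows of length at most $L$ and exact forecasts, the optimal worst-case relative regret decays exponentially in $H/L$, with base $3+2\sqrt2$. Equivalently, as $\epsilon\to0$, a relative regret $\epsilon$ requires, and is achieved with, a look-ahead of $(1+o(1))\,L\log_\gamma(1/\epsilon)$. The decay becomes inversely proportional to $H/L$ as soon as a device may disconnect and return.

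Two questions are left open. The bounds of Theorem \ref{th:main} differ by a factor of order $h$, which enters through the sorting network, and we do not know whether it can be removed. Also, program (\ref{eq:delta}) has exponential size in the number of visible devices, and we do not know whether a polynomial-time policy attains the same rate.

\appendices

\section{Proof of Lemma \ref{lem:growth}}\label{app:growth}

The functions $x$ and $y$ are non-decreasing and Lipschitz, with derivatives $\mathbf 1_X$ and $\mathbf 1_Y$ almost everywhere. Since $-y\leq f\leq x$, the function $x$ reaches $\alpha$ and the function $y$ reaches $\beta$. The statement is invariant under exchanging $X$ with $Y$, which exchanges $\alpha$ with $\beta$. So we may assume that $x$ reaches $\alpha$ no later than $y$ reaches $\beta$.

Let $t_0$ be the first time at which $y=\beta$, and put $\xi=x(t_0)\geq\alpha>0$.

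For $t\leq t_0$ we have $x\leq\xi$ and $y\leq\beta$. Both $z$ and $\beta+f$ are then at most $\beta+x$. Both $z$ and $\alpha-f$ are at most $\xi+y$. The contribution of $[t_-,t_0]$ to the two integrals is therefore at least
\[
\int_0^\xi\frac{dx}{\beta+x}+\int_0^\beta\frac{dy}{\xi+y}=\ln\frac{(\xi+\beta)^2}{\xi\beta}.
\]

For $t\geq t_0$ we have $x\geq\alpha$ and $y\geq\beta$. Hence $\beta+f\leq x$ and $\alpha-f\leq y$, so $\ell_+=\ell_-=z$. The contribution of $[t_0,t_+]$ is $\ln(z(t_+)/(\xi+\beta))$.

Finally, let $t_1$ fulfil $f(t_1)=-\beta$. Then $y(t_1)=x(t_1)+\beta\geq\beta$, so $t_1\geq t_0$ and
\[
z(t_+)\geq z(t_1)=2x(t_1)+\beta\geq2\xi+\beta .
\]
The sum of the two contributions is thus at least the logarithm of
\[
\frac{(\xi+\beta)(2\xi+\beta)}{\xi\beta}=3+\frac{2\xi}{\beta}+\frac{\beta}{\xi}\geq3+2\sqrt2 .
\]

\section{Proof of Theorem \ref{th:integer}}\label{app:integer}

For the upper bound, use the policy of Section \ref{sec:policy} with $n=\lfloor\log_\gamma(P_{\max}L)\rfloor+2$, so that $\gamma^{n-1}>P_{\max}L$. In the proof of Lemma \ref{lem:uncross}, the sets $W_1$ and $W_2$ are now unions of unit slots. The signing $\sigma$ is constant on each slot, and a minimizing admissible signing can be chosen likewise. As the ratings are integers, so is $r$.

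If $r>0$, then (\ref{eq:r}) and $w\leq P_{\max}$ give $(\gamma-1)\gamma^{n-1}r\leq P_{\max}L$. This implies $r<1$, a contradiction. Hence the conclusion of Lemma \ref{lem:uncross} holds with $\eta=0$. Letting $m\to\infty$ in Lemma \ref{lem:sort} gives $\delta\leq0$ at every step. By Lemma \ref{lem:step} the regret is zero, and the look-ahead is $(n+1)L$.

For the lower bound, put $M=\min\{P_{\max},L\}\geq4$. Let $K\geq1$ be the largest integer with $2\pi_{K+1}\leq M$. Then
\[
M^2<4\pi_{K+2}^2\leq4\gamma^{K+1}<\gamma^{K+2},
\]
so $K>2\log_\gamma M-2$. The instance of Lemma \ref{lem:pell} belongs to the class considered. Therefore $H^\star\geq\Delta\geq(K-2)L$, which gives the claim.

\section{Proof of Theorem \ref{th:sets}}\label{app:sets}

For the upper bound, put $n=\lfloor h\rfloor+1$. For each residue $i$ modulo $n$, serve nothing in the blocks $Z_k$ with $k\equiv i$. The other blocks form runs of length at most $(n-1)L\leq H$, and no device is available in two different runs. Each run can therefore be dispatched optimally with the information known at its start. The regret of this policy is at most the demand in the omitted blocks. The average of the $n$ schedules is again a schedule, and its regret is at most $1/n$ of total demand.

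For the lower bound, take $L=3$ and $K=\lceil3h\rceil+1$, and call $[i,i+1)$ slot $i$. For $k=1,\dots,K+1$, device $k$ has unit rating and unit energy, and is available in slots $\max\{k-2,0\}$ and $k$. For $\omega\in\{K,K+1\}$, let $d^\omega$ equal $1$ in slots $0,\dots,K-1$ and in slot $\omega$, and $0$ elsewhere. Both demands are feasible: devices whose index has the parity of $\omega$ serve their later slot, and the others serve their earlier slot.

The demands agree on $[0,K)$, and $K\geq1+H$. So a policy draws the same energies $v_1,v_2$ from devices $1,2$ in slot $0$ in both cases, with $v_1+v_2\leq1$. The slots of positive index with the parity of $\omega$ can be served only by devices of that parity, and they need all the energy of those devices. The regret for $d^\omega$ is thus at least $(1-v_1-v_2)+v_i$, where $i\in\{1,2\}$ has the parity of $\omega$.

The two regrets add up to at least $2-v_1-v_2\geq1$, so one of them is at least $1/2$. Total demand is $K+1\leq3h+3$, and the bound follows.

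\end{document}
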